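# The Exact Trade-off Between Bias and Variance for the Linear Part of a Semivarying Coefficient Model

Claude

*Autonomous unpublished manuscript*

We determine how small the bias of a nearly efficient estimator of a constant coefficient can be in a homoscedastic semivarying coefficient model with normal disturbances. The coefficient functions lie in a Sobolev ball whose lowest order is $s$. The covariate of interest depends on the other covariates through unknown functions with a prescribed modulus of continuity. Suppose that the variance may equal the efficiency bound for $n-D$ observations, where $D\gg n^{1/(2s)}$ and $D$ is below a limit set by the modulus. Then the least maximal bias is asymptotic to $Cn^{-1/2}D^{1/2-s}$, with $C$ explicit. A capped ridge filter tuned on the covariates attains this bound, whereas averaged local polynomial fits miss it by an unbounded factor. For sufficiently weak moduli, we also show that the best uniformly valid one-sided test loses asymptotically $C'n^{2/(2s+1)}$ observations, with $C'$ explicit.

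*AMS subject classifications:* 62G08; 62G20; 62C20.

*Key words and phrases:* semivarying coefficient models; bias–variance trade-off; exact constants; deficiency; undersmoothing.

## 1. INTRODUCTION

Varying coefficient models (Hastie and Tibshirani, 1993) let the effects of covariates change with an index variable. When one effect is constant, we have the semivarying coefficient model

$$Y=a(U)^TX+\theta Z+\varepsilon,\tag{1.1}$$

where $X\in\mathbb R^p$ and $a=(a_1,\dots,a_p)^T$ is unknown. Zhang, Lee and Song (2002) estimated $\theta$ by averaging local polynomial fits. With $s$ derivatives and bandwidth $h$, they obtained a conditional bias $O_P(h^s)$ and a conditional variance $O_P(n^{-1})$, and they concluded that $h$ should be small. Efficient estimators were later studied by Xia, Zhang and Tong (2004) and Fan and Huang (2005).

In this first-order theory, reducing the bias appears to cost nothing. The cost is in the second-order term of the variance, and can be expressed as a number $D$ of lost observations, in the manner of Hodges and Lehmann (1970). We ask for the smallest bias that any estimator can achieve at a given cost. We suppose that

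$$Z=g(U)^TX+V,\tag{1.2}$$

where $g$ is unknown and has modulus of continuity $\omega$, and that $V$ and $\varepsilon$ have constant conditional variances. The modulus may be very weak, in keeping with Zhang, Lee and Song (2002), who required only continuity of the conditional second moments of the covariates.

Exact trade-offs are known for linear functionals in convex Gaussian models (Donoho, 1994; Low, 1995). These results apply to (1.1) when all covariates are held fixed, and they lead to ridge or spline estimators and associated tests; see Heckman (1988), Armstrong and Kolesár (2018) and Armstrong, Kolesár and Kwon (2026). In that formulation the worst $a$ may depend on the realized $Z$. Under (1.2) it cannot, the bias is essentially bilinear in $(a,g)$, and the convex theory no longer gives the answer. Derumigny and Schmidt-Hieber (2023) developed general inequalities for bias–variance lower bounds, and Escanciano and Terschuur (2026) studied the variance cost of second-order corrections to a moment function.

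For partially linear models, Linton (1995) expanded the risk of kernel estimators to second order. Golubev and Härdle (2000) found the second-order minimax risk when the linear covariates are unrelated to the index. It corresponds to a loss of order $n^{1/(2s+1)}$ observations.

In this paper we find the exact trade-off in (1.1)–(1.2), for normal $V$ and $\varepsilon$ and for $D$ in the range (2.2) below. The least maximal bias has order $D^{-s}(D/n)^{1/2}$. At $D=1/h$, this improves the bound $h^s$ by the factor $(nh)^{-1/2}$. The optimal filter is twice the ridge residual filter, capped at one, and its tuning parameter is chosen from the covariates. If $n^{2/(2s+1)}$ lies in the range (2.2), the same construction gives the exact deficiency of one-sided tests. It also shows that every test that is valid conditionally on all covariates loses strictly more.

The lower bounds combine three known ideas: Gaussian priors on ellipsoids (Pinsker, 1980), coupled perturbations of two nuisance functions (Robins *et al.*, 2009), and integration of the Cramér–Rao inequality along a segment (Low, 1995). The new ingredient is a filter and a coupled prior that match exactly.

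## 2. ESTIMATION PROCEDURE AND LOWER BOUNDS

Conditions (1)–(3) of the Appendix are assumed throughout. They require a regular law of $(U,X)$ with $U\in[0,1]$, sub-Gaussian $X$ and $V$, constant conditional variances $v$ and $\sigma^2$ for $V$ and $\varepsilon$, and a concave $\omega$. In the *normal case*, $V$ and $\varepsilon$ are also normal and independent of each other and of $(U,X)$.

Fix positive integers $s_1,\dots,s_p$ and constants $L,M>0$. Let $H$ be the Sobolev space with

$$\|a\|_H^2=L^{-2}\sum_{j=1}^p\int_0^1\{a_j^2+(a_j^{(s_j)})^2\}.$$

The parameter space $\Theta$ consists of all $(\theta,a,g)$ with

$$|\theta|\le M,\qquad \|a\|_H\le1,\qquad |g(u)|\le M,\qquad |g(u)-g(u')|\le\omega(|u-u'|).$$

Put $s=\min_js_j$ and $r=1/(2s)$. Let $f$ be the density of $U$ and $\Omega(u)=E(XX^T\mid U=u)$. Let $\Omega_*$ be the submatrix of $\Omega$ indexed by $\{j:s_j=s\}$. Define

$$W=\frac1\pi\int_0^1\operatorname{tr}\big[\{L^2f(u)\Omega_*(u)\}^{r}\big]du,\qquad c_s=\int_0^1\Big(\frac{1-x^{2s}}{1+x^{2s}}\Big)^2dx,\qquad \kappa=c_sW.\tag{2.1}$$

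In the linear model $Y=\theta V+\varepsilon$ with normal $V$, least squares based on $N$ observations has variance $\sigma^2/\{v(N-2)\}$. A variance of $\sigma^2/\{v(n-D)\}$ thus represents a loss of $D+O(1)$ observations. We consider sequences $D=D_n$ such that

$$\frac{D}{n^{1/(2s)}}\to\infty,\qquad \frac{D\log n}{n\,\omega(1/D)^2}\to0.\tag{2.2}$$

For $D=1/h$, the first requirement is the usual undersmoothing condition $n^{1/2}h^s\to0$. If $\omega(x)\asymp1/\log(1/x)$ near zero, the second is $D=o(n/\log^3n)$. Set

$$b^2=r(1-r)^{2s-1}\kappa^{2s}\,nD^{1-2s},\qquad B_n(D)=\frac{b}{n\sqrt v}.\tag{2.3}$$

We observe $n$ independent copies of $(U,X,Z,Y)$. From now on $Y,Z,V,\varepsilon$ denote sample vectors, and $\mathscr D=\{(U_i,X_i):i\le n\}$. For an $\mathbb R^p$-valued function $y$, write $[y]=(y(U_i)^TX_i)_{i\le n}$. Let $K$ be the symmetric $n\times n$ matrix defined by

$$w^TKw=\sup_{\|a\|_H\le1}(w^T[a])^2.\tag{2.4}$$

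Its entries are $\sum_jX_{ij}X_{i'j}R_j(U_i,U_{i'})$, where $R_j$ is the reproducing kernel of the $j$th component of $H$.

### 2.1. *An Estimation Procedure for the Constant Coefficient*

For $\gamma>0$, let

$$\lambda(x)=\min\Big(1,\frac2{1+x}\Big),\qquad \Lambda_\gamma=\lambda(\gamma K),\qquad k_\gamma=(n\gamma)^r.$$

The first step chooses $\gamma$ from the covariates. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals and regress $Z$ on $X$ separately in each. Let $\hat v$ be the total residual sum of squares divided by $n$, and put

$$Q_\gamma=Z^T\Lambda_\gamma K\Lambda_\gamma Z-\hat v\operatorname{tr}(\Lambda_\gamma K\Lambda_\gamma).$$

Define $\gamma_*$ by $\kappa k_{\gamma_*}=D$. Among the values $\gamma_*(1+1/\log n)^i\le n^{2s}$, $i=0,1,\dots$, let $\hat\gamma$ be the smallest with $Q_\gamma\le\hat vb^2$.

The second step computes

$$\hat\theta=w^TY,\qquad w=\frac{\Lambda_{\hat\gamma}Z}{Z^T\Lambda_{\hat\gamma}Z}.\tag{2.5}$$

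If $w$ is undefined or $|w|>1$, we set $w=0$. The procedure does not use $v$, $\sigma$ or $\omega$.

**THEOREM 1.** *Under Conditions (1)–(3) and (2.2),*

$$\sup_\Theta|\operatorname{bias}(\hat\theta)|\le B_n(D)(1+o(1)),\qquad \sup_\Theta\operatorname{Var}(\hat\theta)\le\frac{\sigma^2}{v\{n-D(1+o(1))\}}.$$

*The same bounds hold for the bias and variance given $\mathscr D$, with $o_P(1)$ in place of $o(1)$.*

All proofs are in the Appendix. The filter is chosen to satisfy

$$2\lambda(x)-\lambda(x)^2\ge x\lambda(x)^2,\tag{2.6}$$

with equality for $x\ge1$. A component of $[g]$ along an eigenvector of $K$ has two effects. It adds information about $\theta$, in proportion to the left side of (2.6), and it adds to the worst squared bias, in proportion to the right side. Our $\lambda$ is the largest filter, not exceeding one, for which the first effect pays for the second.

### 2.2. *A Lower Bound for All Estimators*

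**THEOREM 2.** *Assume the normal case and (2.2). Every sequence of estimators $\tilde\theta$ with $\sup_\Theta\operatorname{Var}(\tilde\theta)\le\sigma^2/\{v(n-D)\}$ satisfies*

$$\sup_\Theta|\operatorname{bias}(\tilde\theta)|\ge B_n(D)(1-o(1)).$$

*The same implication holds for the bias and variance given $\mathscr D$, with $o_P(1)$ in place of $o(1)$.*

Apply Theorem 1 with $(1-\eta)D$ in place of $D$ and let $\eta\downarrow0$. Together with Theorem 2, this shows that the least maximal bias under the variance constraint is

$$\{r(1-r)^{2s-1}\}^{1/2}\,\frac{\kappa^s}{\sqrt{nv}}\,D^{1/2-s}\,(1+o(1)).$$

Only the least smooth coefficient functions enter this formula. The modulus $\omega$ affects its range of validity, but not its value.

### 2.3. *Comparison with Averaged Local Polynomial Fits*

Let $\hat\theta_h$ be the estimator of Zhang, Lee and Song (2002), with bandwidth $h$ and any fixed polynomial degree. We take the kernel to be nonnegative, bounded, supported in $[-1,1]$, and bounded away from zero near the origin.

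**THEOREM 3.** *Assume the normal case, and let $D=1/h$ satisfy (2.2). There is $c>0$ such that, with probability tending to one,*

$$\sup_\Theta\operatorname{Var}(\hat\theta_h\mid\mathscr D)\ge\frac{\sigma^2}{v(n-c/h)},\qquad \sup_\Theta|\operatorname{bias}(\hat\theta_h\mid\mathscr D)|\ge c\,h^s\omega(h).$$

Consequently, (2.5) with $D=c/(2h)$ has a smaller maximal conditional variance than $\hat\theta_h$. Its maximal conditional bias is smaller by a factor of order at least $\omega(h)\sqrt{nh}$, which tends to infinity.

### 2.4. *Testing the Constant Coefficient*

Fix $\alpha\in(0,1/2)$ and $\Delta>0$. We test $\theta=0$ against $\theta=\theta_1=\Delta\sigma/\sqrt{nv}$. Let $\pi_n$ be the supremum, over tests of level $\alpha$ for all $(a,g)$, of the least power over $(a,g)$. Define the deficiency $d_n$ by

$$\pi_n=\Phi\big(\Delta\sqrt{1-d_n/n}-z_\alpha\big),\tag{2.7}$$

where $\Phi$ is the standard normal distribution function and $\Phi(-z_\alpha)=\alpha$. Put

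$$d_n^*=(1+r)\Big(\frac{8s\,\kappa^{2s}n^2}{\Delta^2\sigma^2}\Big)^{1/(2s+1)},\qquad \bar c_s=\frac{\pi r}{\sin\pi r},\qquad \varrho_s=\Big(\frac{\bar c_s^{\,2s}}{4c_s^{2s}}\Big)^{1/(2s+1)}.$$

**THEOREM 4.** *Assume the normal case, and suppose that $D=n^{2/(2s+1)}$ satisfies (2.2).*

(i) *We have $d_n=d_n^*(1+o(1))$.*

(ii) *Suppose that a test has level $\alpha$ conditionally on $(\mathscr D,Z)$. Then its deficiency, defined through its power as in (2.7), is at least $\varrho_sd_n^*(1-o(1))$, even at $a=g=0$. Moreover, $\varrho_s>1$ for every $s$.*

For $\omega(x)=Cx^\tau$ with $0<\tau\le1$, the hypothesis on $D$ means $\tau<(2s-1)/4$. Tests that approach the bound in (i) are given in (A.9). Part (ii) applies in particular to tests that are optimal for fixed designs.

## 3. EXAMPLES

The following examples evaluate the constants. In both we assume the normal case and the relevant condition on $\omega$.

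EXAMPLE 1. Take the partially linear model, with $p=1$, $X\equiv1$, uniform $U$ and $s=1$. Then $c_1=2-\pi/2$, and

$$B_n(D)=\frac{(4-\pi)L}{4\pi\sqrt{nvD}},\qquad d_n^*=3\Big\{\frac{(4-\pi)Ln}{2\pi\Delta\sigma}\Big\}^{2/3}.$$

Here $\varrho_1\approx1.496$, so requiring conditional validity increases the loss by at least 49 percent.

EXAMPLE 2. In the simulation design of Zhang, Lee and Song (2002), $U$ is uniform, $p=2$, $v=1/2$, and $\Omega$ has eigenvalues $1\pm2^{-1/2}$. For $s_1=s_2=2$, we have $c_2\approx0.633$, $\varrho_2\approx1.188$ and

$$B_n(D)\approx0.066\,L\,n^{-1/2}D^{-3/2}.$$

If instead $s_2>s_1=2$, the least bias is divided by about $3.53$ and $d_n^*$ by about $1.66$. Thus unequal degrees of smoothness do affect inference on the linear part, although the first-order variance does not show it.

## 4. FINAL REMARKS

The priors used for Theorems 2 and 4(i) involve only the least smooth coefficients. These results are therefore unchanged if some of the smoother $a_j$ are known to be constants.

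We have not determined the trade-off outside the range (2.2), or when the conditional variances depend on $U$. Our procedures use the orders $s_j$ and the constant $\kappa$, and the tests require the radius $L$.

## APPENDIX

The joint law of $(U,X,V,\varepsilon)$ for one observation is fixed, and we assume the following.

(1) The density $f$ is continuous and positive on $[0,1]$. The matrix $\Omega$ is continuous and positive definite. For some $c>0$, $E\{\exp(c|X|^2)\mid U\}$ is bounded.

(2) Given $(U,X)$, the variable $V$ has mean zero and variance $v>0$, and $E\{\exp(cV^2)\mid U,X\}$ is bounded. Given $(U,X,V)$, the error $\varepsilon$ has mean zero and variance $\sigma^2>0$.

(3) The function $\omega$ is continuous, increasing and concave, with $\omega(0)=0$ and $\omega(x)>0$ for $x>0$.

By rescaling $Z$, we take $v=1$. Write $m=[g]$ and $\mu=[a]$, so that $Z=m+V$ and $Y=\theta Z+\mu+\varepsilon$. Let $\|a\|_P^2=\int a^Tf\Omega a$, which is equivalent to the squared $L^2$ norm $\|a\|_2^2$. Put

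$$t(x)=1-\lambda(x)=(x-1)_+/(x+1).$$

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $\Theta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The events for $\mathscr D$ used below hold w.o.p. and do not involve the parameters. We call a design in these events *regular*, and calculate given a regular design. All quantities whose expectations we need have second moments bounded by a power of $n$, so irregular designs contribute negligibly. Each argument therefore gives both the conditional and the unconditional assertion. Constants $C$ do not depend on the small tolerance $\eta$.

**LEMMA 1.** *Let $1\le k=o(n/\log n)$ and $\eta>0$. Then w.o.p., for all $a\in H$,*

$$\big|n^{-1}|[a]|^2-\|a\|_P^2\big|\le\eta\,(\|a\|_P^2+k^{-2s}\|a\|_H^2).$$

*Proof.* Divide $[0,1]$ into $J$ equal intervals $I$, where $k\ll J\ll n/\log n$. Fix $\eta'>0$. By Bernstein's inequality, all the matrices $(J/n)\sum_{U_i\in I}X_iX_i^T$ are within $\eta'$ of their means, except with probability $CJ\exp(-c\eta'^2n/J)$.

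Let $\bar a$ be the piecewise average of $a$. On this event,

$$\big|n^{-1}|[\bar a]|^2-\|\bar a\|_P^2\big|\le\eta'\|a\|_2^2.$$

Also $\sup_I|a-\bar a|^2\le J^{-1}\int_I|a'|^2$. Thus both $n^{-1}|[a-\bar a]|^2$ and $\|a-\bar a\|_P^2$ are at most

$$CJ^{-2}\|a'\|_2^2\le C(k/J)^2(\|a\|_2^2+k^{-2s}\|a\|_H^2),$$

by Sobolev interpolation. The Cauchy–Schwarz inequality completes the proof. ∎

Let $q_1\ge\dots\ge q_n$ be the eigenvalues of $K$. They are the successive maxima of $|[a]|^2/\|a\|_H^2$. Let $H_*$ be the subspace on which $a_j=0$ whenever $s_j>s$. Let $\nu_1\ge\nu_2\ge\cdots$ be the successive maxima of $\|a\|_P^2/\|a\|_H^2$ on $H_*$. Choose the corresponding eigenfunctions $\psi_l$ orthonormal for $\|\cdot\|_P$. They are orthogonal in $H$, with $\|\psi_l\|_H^2=1/\nu_l$.

**LEMMA 2.** (i) *We have $\nu_l\sim(W/l)^{2s}$.*

(ii) *W.o.p., $q_l\le Cnl^{-2s}$ for all $l$. Hence $\sum_l\min(1,\gamma q_l)\le Ck_\gamma$ whenever $k_\gamma\ge1$.*

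(iii) *Let $\chi$ be continuous with $|\chi(x)|\le C\min(1,x)$, let $D$ satisfy (2.2), and let $\eta>0$. W.o.p., uniformly for $k_\gamma/D$ in a compact subset of $(0,\infty)$,*

$$\Big|\sum_l\chi(\gamma q_l)-Wk_\gamma\int_0^\infty\chi(x^{-2s})\,dx\Big|\le\eta D.$$

*For large $n$, the same holds with $n\nu_l$ in place of $q_l$.*

*Proof.* Part (i) is Weyl's law. On an interval of length $\ell$, the scalar quotient $\int(y^{(s)})^2/\int y^2$ has $\ell x^r/\pi+O(1)$ eigenvalues below $x$. This is immediate for periodic boundary conditions, and free or clamped conditions change the count by $O(1)$. Now partition $[0,1]$ into short intervals. On each, bound $f\Omega_*$ above and below by constant matrices and diagonalize them by rotations. Free and clamped conditions at the partition points bound the counting function from the two sides. Refining the partition gives (i).

The successive maxima $\tilde\nu_l$ on all of $H$ have the same asymptotics. Indeed, the remaining coordinates add to the map $a\mapsto a(U)^TX\in L^2$ an operator with singular values $O(l^{-s-1})$. Apply the singular value inequality $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$ in both directions, with $j$ a small multiple of $i$.

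For (ii), note that $\sum|X_i|^2\le Cn$ w.o.p., which gives $q_1\le Cn$. Cut $[0,1]$ at no more than $2l+1$ points, including its ends, so that each remaining open interval $I$ has length at most $1/l$ and $\sum_{U_i\in I}|X_i|^2\le Cn/l$. Suppose that $a$ and its first $s-1$ derivatives vanish at the cuts. Then $\sup_I|a|^2\le l^{1-2s}\int_I|a^{(s)}|^2$, so $|[a]|^2\le Cnl^{-2s}\|a\|_H^2$. These functions form a subspace of codimension $O(l)$, which proves (ii).

For (iii), Lemma 1 and the min–max principle give

$$|q_l/n-\tilde\nu_l|\le\eta'(\tilde\nu_l+k^{-2s}).$$

Take $k=D/\epsilon$ with $\epsilon$ small and fixed. The terms with $\epsilon D\le l\le D/\epsilon$ form a Riemann sum for the integral, up to an arbitrarily small multiple of $D$. By (ii), the other terms total $O\{(\epsilon+\epsilon^{2s-1})D\}$. The argument for $n\nu_l$ uses (i) in the same way. ∎

Integration by parts shows that replacing $\chi(x)$ by $x\chi'(x)$ multiplies the integral in (iii) by $r$. Since $x(t^2)'=t(1-t^2)$, we obtain, for $k_\gamma\asymp D$ and $t_l=t(\gamma q_l)$ or $t_l=t(\gamma n\nu_l)$,

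$$\sum_lt_l^2\sim\kappa k_\gamma,\qquad \sum_lt_l(1-t_l^2)\sim r\kappa k_\gamma.\tag{A.1}$$

**LEMMA 3.** *Put $\beta_\gamma^2=m^T\Lambda_\gamma K\Lambda_\gamma m$. Fix $\eta>0$ and at most $n$ nonrandom values of $\gamma$ with $k_\gamma\ge n^r$. W.o.p., all these values satisfy*

$$|Q_\gamma-\beta_\gamma^2|\le\eta(\beta_\gamma^2+k_\gamma/\gamma),\tag{A.2}$$

$$|Z^T\Lambda_\gamma\mu|\le\beta_\gamma+\eta(k_\gamma/\gamma)^{1/2},\qquad Z^T\Lambda_\gamma Z\ge|V|^2-Ck_\gamma,\tag{A.3}$$

$$G_\gamma:=2Z^T\Lambda_\gamma Z-|\Lambda_\gamma Z|^2\ge|V|^2-\operatorname{tr}t(\gamma K)^2-\eta k_\gamma+(1-\eta)\gamma\beta_\gamma^2.\tag{A.4}$$

*Proof.* We drop the subscript $\gamma$. Given $\mathscr D$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$P(|V^TAV-\operatorname{tr}A|>x\mid\mathscr D)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$

Thus, if $0\le A\le I$ and $\operatorname{tr}A\le Ck$, the deviation is at most any fixed multiple of $k$ w.o.p. By Lemma 2(ii), this applies to $t(\gamma K)$, $t(\gamma K)^2$ and $\gamma\Lambda K\Lambda$. For any vector $y$ determined by $\mathscr D$, we also have $2|y^TV|\le|y|\log n$ w.o.p.

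Let $\Pi$ be the projection used to define $\hat v$. It has rank $O(\sqrt n)$, and

$$|(I-\Pi)m|^2\le\omega(n^{-1/2})^2\sum|X_i|^2=o(n).$$

Hence $\hat v$ is within any fixed tolerance of one w.o.p. With $A=\Lambda K\Lambda$,

$$Q-\beta^2=2m^TAV+(V^TAV-\operatorname{tr}A)+(1-\hat v)\operatorname{tr}A.$$

Since $|Am|^2\le\beta^2/\gamma$ and $\log^2n=o(k)$, this proves (A.2).

By (2.4), $|m^T\Lambda\mu|\le\beta$ and $|\Lambda\mu|^2\le\|A\|\le1/\gamma$. This gives the first part of (A.3). For the second, write

$$Z^T\Lambda Z=|V|^2-V^Tt(\gamma K)V+m^T\Lambda m+2m^T\Lambda V.$$

The last two terms sum to at least $-\log^2n$ w.o.p.

Finally, let $F=2\Lambda-\Lambda^2=I-t(\gamma K)^2$. Then

$$G=|V|^2-V^Tt(\gamma K)^2V+m^TFm+2m^TFV.$$

We have $2|m^TFV|\le\eta\,m^TFm+\eta^{-1}\log^2n$ w.o.p., and $m^TFm\ge\gamma\beta^2$ by (2.6). This proves (A.4). ∎

*Proof of Theorem 1.* Define $\gamma_0$ by $\kappa k_{\gamma_0}=D/(1-r)$. From (2.3) and concavity,

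$$b^2=r\kappa k_{\gamma_0}/\gamma_0,\qquad \max_{\gamma>0}(\kappa k_\gamma-\gamma b^2)=D.\tag{A.5}$$

Work on the event of Lemma 3, and suppose also that $|V|^2\ge(1-\eta)n$. Since $k_\gamma/\gamma$ decreases, it is at most $Cb^2$ on the grid. Moreover,

$$\beta_\gamma^2\le|m|^2/\gamma\le Cn/\gamma,$$

which is $o(b^2)$ at the last grid point. By (A.2), $\hat\gamma$ exists and $\beta_{\hat\gamma}\le(1+C\eta)b$.

We claim that

$$k_{\hat\gamma}=o(n),\qquad G_{\hat\gamma}\ge|V|^2-(1+C\eta)D.\tag{A.6}$$

If $\hat\gamma=\gamma_*$, this follows from (A.1) and (A.4).

Otherwise, the preceding grid point fails the selection rule. Use (A.2) at that point, together with $\lambda(cx)\ge\lambda(x)/c$ for $c\ge1$. This gives $\beta_{\hat\gamma}^2\ge(1-C\eta)b^2$, and hence $\hat\gamma b^2\le Cn$. Since $\gamma b^2\asymp k_\gamma^{2s}D^{1-2s}$, we obtain $k_{\hat\gamma}\le Cn^rD^{1-r}=o(n)$. By (A.4), it remains to show that

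$$\operatorname{tr}t(\gamma K)^2+\eta k_\gamma-(1-C\eta)\gamma b^2\le(1+C'\eta)D\qquad(\gamma\ge\gamma_*).$$

For $k_\gamma\ge C_1D$, with $C_1$ large and independent of $\eta$, the left side is negative by Lemma 2(ii). For $k_\gamma\le C_1D$, the inequality follows from Lemma 2(iii) and (A.5). This proves (A.6).

The inequality $x^2/y\ge2x-y$ for $y>0$ gives $|w|^2\le1/G_{\hat\gamma}$. In particular, $w$ is not replaced by zero on our event. Given $(\mathscr D,Z)$, the error $\hat\theta-\theta$ has variance $\sigma^2|w|^2$ and mean

$$R=(w^TZ-1)\theta+w^T\mu.$$

By (A.3) and (A.6), $|R|\le(1+C\eta)b/n$ on our event. Off the event, $|w|\le C$ and $|R|\le C(1+|\mu|)$, so its complement contributes negligibly. This proves the bound on the bias.

Put $y=|V|^2-(1+C\eta)D$ and $y_0=Ey$. We have $\operatorname{Var}(y)=O(n)$, and $y\ge n/2$ on our event. The identity

$$\frac1y=\frac1{y_0}-\frac{y-y_0}{y_0^2}+\frac{(y-y_0)^2}{y\,y_0^2}$$

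then gives $E|w|^2\le1/y_0+O(n^{-2})$. Finally, $ER^2=O(b^2/n^2)=o(D/n^2)$ by the first condition in (2.2). Since $\operatorname{Var}(\hat\theta)\le\sigma^2E|w|^2+ER^2$ and $\eta$ is arbitrary, the theorem follows. ∎

We next construct the priors. Let $D$ satisfy (2.2), and take $\gamma$ with $k=k_\gamma\asymp D$. Put $x_l=\gamma n\nu_l$ and $t_l=t(x_l)$. Let $N\sim Wk$ be the number of indices with $x_l>1$. Draw independent variables $\zeta_l\sim N(0,t_l)$, $l\le N$, independently of the design and the disturbances. For $|\xi|\le\delta$, set

$$\theta=\theta_0+\xi,\qquad g=\frac1{\sqrt n}\sum_{l\le N}\zeta_l\psi_l,\qquad a=-\frac\xi{\sqrt n}\sum_{l\le N}(1+t_l)\zeta_l\psi_l,\tag{A.7}$$

where $|\theta_0|\le\delta$. Let $P_\xi$ be the resulting mixture law of the sample.

**LEMMA 4.** *Assume the normal case, and let $\delta^2\gamma r\kappa k\le1-\eta$ for a fixed $\eta>0$.*

(i) *W.o.p. under the prior, the points (A.7) belong to $\Theta$ for all $|\xi|\le\delta$.*

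(ii) *The law of $(\mathscr D,Z)$ under $P_\xi$ does not depend on $\xi$, and*

$$Y\mid\mathscr D,Z\ \sim\ N(\theta_0Z+\xi z,\ \sigma^2I+\xi^2\Sigma),$$

*where $z$ and $\Sigma$ do not depend on $\xi$. For regular designs,*

$$E(|z|^2\mid\mathscr D)=n-(1+r+o(1))\kappa k,\qquad \operatorname{Var}(|z|^2\mid\mathscr D)=O(n),\qquad \operatorname{tr}\Sigma^2=O(k).$$

*Proof.* Since $\delta\to0$, the constraint on $\theta$ holds. The identity $(1+t_l)^2/x_l=1-t_l^2$ gives

$$\|a\|_H^2=\xi^2\gamma\sum(1-t_l^2)\zeta_l^2.$$

By (A.1), the sum has mean $(1+o(1))r\kappa k$. The Hanson–Wright inequality therefore gives $\|a\|_H\le1$ w.o.p.

To treat $g$, let $y=\sum_{l\le N}y_l\psi_l$ with $\sum y_l^2\le1$. Then $\|y\|_H^2\le1/\nu_N\le k^{2s}$. We claim that

$$\|y^{(i)}\|_2\le Ck^i,\qquad i=0,1,2.\tag{A.8}$$

For $s\ge2$, this is Sobolev interpolation. For $s=1$, the case $i=2$ follows from the eigenvalue equation $-\psi_l''+\psi_l=L^2f\Omega_*\psi_l/\nu_l$.

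It follows that $\sup|y|^2\le Ck$ and $\sup|y'|^2\le Ck^3$. Taking the supremum over $(y_l)$ shows that the coordinates of $g(u)$ and $g'(u)/k$ have variances at most $Ck/n$. By concavity, $\omega(1/k)\asymp\omega(1/D)$. Normal tail bounds and (2.2) now show that, w.o.p., both $|g|$ and $|g'|/k$ are at most $\omega(1/k)/4$ on a grid of mesh $n^{-10}$.

Since $|\zeta|^2\le n$ w.o.p., (A.8) also applies to $g$. Thus $g$ and $g'$ change by $O(n^{-3})$ between grid points, and

$$\sup|g|\le\omega(1/k)/2,\qquad \sup|g'|\le k\,\omega(1/k).$$

The first inequality gives the required modulus at distances above $1/k$. The second gives it at smaller distances, by concavity. This proves (i).

Let $\Psi$ have columns $n^{-1/2}[\psi_l]$, and put $\Gamma=\Psi^T\Psi$ and $T=\operatorname{diag}(t_l)$. By Lemma 1, $\|\Gamma-I\|$ is below any fixed tolerance w.o.p. We have $Z=\Psi\zeta+V$. Given $(\mathscr D,Z)$, the vector $\zeta$ is therefore normal, with covariance $S=(T^{-1}+\Gamma)^{-1}$ and mean $\hat\zeta=S\Psi^TZ$. The stated law of $Y$ follows, with

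$$z=Z-\Psi(I+T)\hat\zeta,\qquad \Sigma=\Psi(I+T)S(I+T)\Psi^T.$$

Given $\mathscr D$, we have $E(\hat\zeta Z^T)=E(\zeta Z^T)=T\Psi^T$ and $\operatorname{Cov}(\hat\zeta)=T-S$. Hence

$$E(|z|^2\mid\mathscr D)=n+\operatorname{tr}(\Gamma T)-2\operatorname{tr}\{\Gamma(I+T)T\}+\operatorname{tr}\{(I+T)\Gamma(I+T)(T-S)\}.$$

Since $\|S\|\le1$, replacing $\Gamma$ by $I$, also inside $S$, changes this by $O(k\|\Gamma-I\|)$. At $\Gamma=I$, it equals

$$n-\sum\{t_l^2+t_l(1-t_l^2)\},$$

and (A.1) applies. Finally, given $\mathscr D$, $z$ is a centered normal vector whose covariance has bounded norm, and $\Sigma$ has bounded norm and rank at most $N$. ∎

*Proof of Theorem 2.* Use Lemma 4 with $\gamma=\gamma_0$, $\theta_0=0$ and $\delta^2=(1-\eta)/(\gamma r\kappa k)$. Let $B$ be the maximal absolute bias of $\tilde\theta$. We may suppose that $B\le b/n$, so that $B^2=o(D/n^2)$.

Truncate $\tilde\theta$ at $\pm n^A$, with $A=2s+2$. On $\Theta$, this does not increase the variance, and it changes the mean by at most $n^{-A}E\tilde\theta^2=O(n^{-A})$. By Lemma 4(i), the truncated estimator satisfies

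$$|E_\xi\tilde\theta-\xi|\le B+O(n^{-A}),\qquad \operatorname{Var}_\xi(\tilde\theta)\le\frac{\sigma^2}{n-D}+B^2+O(n^{-A}),$$

uniformly for $|\xi|\le\delta$.

Since $\delta^2k=O(1/\gamma)=o(1)$, the Fisher information of $P_\xi$ satisfies

$$I(\xi)\le\sigma^{-2}E|z|^2+2\sigma^{-4}\xi^2E\operatorname{tr}\Sigma^2=\sigma^{-2}\{n-(1+r+o(1))\kappa k\}.$$

Now $(1+r)\kappa k-D=2r\kappa k$. The Cramér–Rao inequality for the bounded statistic $\tilde\theta$ gives

$$\frac{d}{d\xi}E_\xi\tilde\theta\le\{\operatorname{Var}_\xi(\tilde\theta)I(\xi)\}^{1/2}\le1-(1+o(1))\frac{r\kappa k}{n}.$$

Integrating over $[-\delta,\delta]$ and using (A.5), we obtain

$$B+O(n^{-A})\ge(1+o(1))\frac{\delta r\kappa k}{n}=(1+o(1))\sqrt{1-\eta}\;\frac bn.$$

Since $b/n\ge cn^{-s}$ and $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 3.* Relabel so that $s_1=s$, and let $K_0$ be the kernel. Define the symmetric matrix $A_i$ by

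$$y^TA_iy=\min_P\sum_jK_0\{(U_j-U_i)/h\}\{y_j-P(U_j)^TX_j\}^2,$$

where $P$ ranges over vectors of polynomials of the given degree. Then

$$\hat\theta_h=\frac1n\sum_i\frac{Z^TA_iY}{Z^TA_iZ}.$$

Apply the Bernstein bound from Lemma 1 on intervals of length $o(h)$, both to the matrices $X_jX_j^T$ and to the counts. It shows that, w.o.p., every window of length comparable to $h$ contains of order $nh$ observations, and that $\sum X_jX_j^T$ over the window has eigenvalues of order $nh$.

The matrix $A_i$ is the diagonal matrix of kernel weights minus a positive semidefinite matrix of bounded rank. Thus $\|A_i\|\le C$, its rank is $O(nh)$, and at least $cnh$ of its eigenvalues exceed $c$. Comparison with a central chi-square variable gives

$$E\{(Z^TA_iZ)^{-4}\mid\mathscr D\}\le C(nh)^{-4}.$$

All remaining expectations in this proof are conditional on $\mathscr D$.

*Bias.* Let $\tau=\omega(h)/2$. Take $g_1(u)=\tau\cos(u/h)$ and $a_1(u)=c_0h^s\cos(u/h)$, with the other coordinates zero. For small $c_0$, this point lies in $\Theta$, and $\mu=c_0h^sm/\tau$.

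The functions $\cos x$, $\sin x$ and the monomials are linearly independent on every interval. Evaluate them at $x=(U_j-U_i)/h$ and multiply by the coordinates of $X_j$. By the Bernstein bound above, the resulting weighted Gram matrix has eigenvalues of order $nh$, uniformly in $i$. Therefore $m^TA_im\asymp\tau^2nh$.

Since $\tau^2nh/\log n\to\infty$, we have $Z^TA_im\ge m^TA_im/2$ and $Z^TA_iZ\le Cnh$ w.o.p. The ratio $Z^TA_im/Z^TA_iZ$ is thus at least $c\tau^2$ w.o.p. Its square is at most $m^TA_im/Z^TA_iZ$, which has bounded expectation. It follows that the bias is at least $c\,h^s\tau$.

*Variance.* Take $a=g=0$. Then $\hat\theta_h-\theta=w^T\varepsilon$, where

$$w=\frac1n\sum_i\frac{A_iV}{V^TA_iV}.$$

Put $w_0=V/|V|^2$. Since $w^TV=1$,

$$E|w|^2=\frac1{n-2}+E|w-w_0|^2.$$

For a small fixed $\epsilon$, take $J=\lfloor\epsilon/h\rfloor$ disjoint tent functions $y_l$ in the first coordinate, each of height one and base $1/J$. The vectors $e_l=[y_l]$ are orthogonal, with $|e_l|^2\asymp n/J$. Approximation by local constants gives $e_l^TA_ie_l\le C\epsilon^2nh$. Moreover, $A_ie_l=0$ except for $O(n/J)$ indices $i$.

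The variables $V^TA_ie_l/V^TA_iV$ have mean zero by symmetry, and second moment at most $C\epsilon^2/(nh)$. Two of them are independent when $|U_i-U_{i'}|>2h$. Hence

$$E(w^Te_l)^2\le C\epsilon^2|e_l|^2/n^2,\qquad E(w_0^Te_l)^2=\frac{|e_l|^2}{n(n-2)}.$$

For small $\epsilon$, Bessel's inequality gives $E|w-w_0|^2\ge J/(4n^2)$, which proves the assertion. ∎

*Proof of Theorem 4.* We repeatedly use the following consequence of Taylor's theorem. Let $F$ be bounded and twice continuously differentiable near one. If $Ey=1-d/n$, $\operatorname{Var}(y)=O(1/n+d^2/n^2)$ and $1\ll d\ll n$, then

$$EF(y)=F(1)-F'(1)\,d/n+o(d/n).$$

Let $\phi=\Phi'$ and $\delta=\theta_1/2$. The equation $\delta^2\gamma r\kappa k_\gamma=1$ is equivalent to $(1+r)\kappa k_\gamma=d_n^*$.

*Lower bound in* (i). Choose $\gamma$ with $\delta^2\gamma r\kappa k=1-\eta$, and take $\theta_0=\delta$ in Lemma 4. Up to negligible prior mass, $P_{-\delta}$ is a mixture of null laws and $P_\delta$ is a mixture of alternatives. Given $(\mathscr D,Z)$, they are normal with the same covariance. Their Mahalanobis distance is at most $\Delta|z|/\sqrt n$.

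Let $\ell=\Delta z_\alpha-\Delta^2/2$, and define

$$F_0(\rho)=\int\{\phi(x-\rho)-e^\ell\phi(x)\}_+\,dx.$$

Then $F_0'(\rho)=\phi(\rho/2-\ell/\rho)>0$ for $\rho>0$, and $e^\ell\alpha+F_0(\Delta)=\Phi(\Delta-z_\alpha)$. Every test $\varphi$ satisfies

$$E_\delta\varphi\le e^\ell E_{-\delta}\varphi+EF_0(\Delta|z|/\sqrt n).$$

Expanding with $y=|z|^2/n$ gives

$$\pi_n\le\Phi(\Delta-z_\alpha)-(1+o(1))\,\frac\Delta2\,\phi(\Delta-z_\alpha)\,\frac{(1+r)\kappa k}{n}.$$

Letting $\eta\downarrow0$ yields $d_n\ge d_n^*(1-o(1))$.

*Upper bound in* (i). Choose $\gamma$ with $(1+r)\kappa k=d_n^*$, and put

$$\hat b=(1+\eta)(Q_\gamma)_+^{1/2}+\eta(k/\gamma)^{1/2}.$$

Let $P$ project onto the orthogonal complement of $Z$, $\Lambda Z$ and the leading $\lfloor n/2\rfloor$ eigenvectors of $K$. Set $\hat\sigma^2=|PY|^2/\operatorname{rank}P$. Reject when

$$Z^T\Lambda Y-\hat b>(z_\alpha+n^{-1}\log n)\,\hat\sigma\,|\Lambda Z|.\tag{A.9}$$

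Lemma 3, applied with a smaller tolerance, shows that w.o.p.

$$|Z^T\Lambda\mu|\le\hat b\le(1+2\eta)\beta+2\eta(k/\gamma)^{1/2}.$$

Given $(\mathscr D,Z)$, the statistic $\hat\sigma$ is independent of $Z^T\Lambda Y$. By (2.4) and Lemma 2(ii), $|P\mu|^2\le C$. The moments of a noncentral chi-square variable then show that $\hat\sigma/\sigma-1$ has conditional mean and second moment $O(1/n)$. The conditional rejection probability is therefore

$$\Phi(\rho-z_\alpha-n^{-1}\log n)+O(1/n),\qquad \rho=\frac{\theta Z^T\Lambda Z+Z^T\Lambda\mu-\hat b}{\sigma|\Lambda Z|}.$$

Under the null hypothesis, $\rho\le0$ w.o.p. The test thus has level $\alpha$ for all large $n$.

Under the alternative, put $x=\theta_1Z^T\Lambda Z-2\hat b$. Then

$$x^2/|\Lambda Z|^2\ge2\theta_1x-\theta_1^2|\Lambda Z|^2=\theta_1^2(G-4\hat b/\theta_1).$$

Insert (A.4) and the upper bound on $\hat b$, and minimize the resulting quadratic in $\beta$. Since $4/(\gamma\theta_1^2)=r\kappa k$, we obtain w.o.p.

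$$G-4\hat b/\theta_1\ge|V|^2-(1+r+C\eta)\kappa k>0.$$

In particular, $x>0$. Hence $\rho\ge\Delta\sqrt y$, where $y=\{|V|^2-(1+r+C\eta)\kappa k\}/n$. The power is therefore at least

$$E\Phi(\Delta\sqrt{y_+}-z_\alpha)-O(n^{-1}\log n),$$

uniformly in $(a,g)$. Expansion gives $d_n\le(1+C\eta+o(1))d_n^*$, which completes (i).

*Part* (ii). Let $\bar\kappa=\bar c_sW$, and note that $\bar c_s=\int_0^\infty(1+x^{2s})^{-1}dx$. Choose $\gamma$ with $\theta_1^2\gamma r\bar\kappa k=1-\eta$. By Lemma 2(iii),

$$\sum_l\frac{\gamma q_l}{1+\gamma q_l}\sim\bar\kappa k,\qquad \sum_l\frac{\gamma q_l}{(1+\gamma q_l)^2}\sim r\bar\kappa k.$$

Take the alternative $a=g=0$, so that $Z=V$. Given $(\mathscr D,Z)$, compare it with the null mean

$$\mu=\theta_1\gamma K(I+\gamma K)^{-1}Z.$$

This vector equals $[a]$ for a function with

$$\|a\|_H^2=\theta_1^2\gamma^2Z^TK(I+\gamma K)^{-2}Z,$$

which is at most one w.o.p. The two means differ by $\theta_1z$, where $z=(I+\gamma K)^{-1}Z$. By the Neyman–Pearson lemma, the conditional power is at most $\Phi(\Delta|z|/\sqrt n-z_\alpha)$.

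The two sums above give $E(|z|^2\mid\mathscr D)=n-(1+r+o(1))\bar\kappa k$, and the conditional variance of $|z|^2$ is $O(n)$. Expanding and letting $\eta\downarrow0$ shows that the deficiency is asymptotically at least

$$(1+r)\{2s\bar\kappa^{2s}n^2/(\Delta\sigma)^2\}^{1/(2s+1)}=\varrho_sd_n^*.$$

It remains to check that $\varrho_s>1$. Since $\bar c_s>1$, it suffices to show that $4c_s^{2s}<1$. For $s=1$, this reads $(4-\pi)^2<1$. In general,

$$c_s=1-rJ(r),\qquad J(r)=\int_0^14y^r(1+y)^{-2}dy.$$

The function $J$ decreases, and $J(1/4)=\{\pi+2\log(1+\sqrt2)\}/\sqrt2-2>1.46>\log4$. For $s\ge2$, it follows that $c_s^{2s}\le e^{-J(r)}<1/4$. ∎
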